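\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\CFB}{C_{\mathrm{FB}}}

\begin{document}

\title{A round hierarchy for the feedback-assisted classical capacity of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical feedback can increase the classical capacity of a memoryless quantum channel. In the standard examples, the receiver needs to speak only once to obtain this increase. We prove that any later round of feedback can matter as much as the first. For every $r\geq0$ and $\varepsilon>0$, there is a finite-dimensional channel whose capacity is at most $\varepsilon$ with $r$ rounds of classical feedback, each of unlimited length, and at least $1/\varepsilon$ with $r+1$ rounds. The upper bound is an exponential strong converse, and the same separation holds for the quantum capacity. The channels lock the information needed to extract entanglement behind a short key, so that each round multiplies the achievable rate. The converse bounds, one round at a time, the likelihood ratio between the protocol and a reference process that carries no message. We also give a single channel on three qubits whose feedback-assisted capacity is exactly two bits, and show that no fixed number of rounds attains it.
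\end{abstract}

\section{Introduction}

Shannon proved that feedback from the receiver to the sender does not increase the capacity of a memoryless classical channel \cite{Sha56}. For quantum channels, the answer depends on the channel. Bowen and Nagarajan showed that classical feedback does not increase the capacity of an entanglement-breaking channel \cite{BN05}, and Ding and Wilde proved the corresponding exponential strong converse \cite{DW18}. Feedback also leaves the capacities of the erasure and pure-loss channels unchanged \cite{DQSW19}.

For other channels, feedback helps a great deal. Bennett, Devetak, Shor, and Smolin found channels for which it allows rates far above the Holevo information \cite{BDSS06}. Smith and Smolin then gave channels with unassisted capacity at most two and arbitrarily large feedback-assisted capacity \cite{SS09}. Their protocol has three stages. The sender transmits halves of entangled states, the receiver reports what the channel did to them, and the entanglement recovered in this way is used to send a message. When many copies are run in parallel, the receiver speaks only once.

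Let $C_r(\mathcal N)$ be the classical capacity of a channel $\mathcal N$ when the receiver may send $r$ classical messages of any length during the transmission. Then $C_0$ is the unassisted capacity, and
\begin{equation}\label{eq:chain}
C_0(\mathcal N)\leq C_1(\mathcal N)\leq C_2(\mathcal N)\leq\cdots,\qquad
\sup_r C_r(\mathcal N)=\CFB(\mathcal N),
\end{equation}
where $\CFB$ is the capacity with unrestricted classical feedback. The example of \cite{SS09} separates $C_0$ from $C_1$. This leaves two questions:
\begin{enumerate}
\item Does some fixed number of rounds attain $\CFB$?
\item If not, does some fixed number of rounds attain a constant fraction of it, for all channels?
\end{enumerate}

One might expect positive answers. Entanglement-breaking channels need no rounds at all. With \emph{quantum} feedback, one round suffices for every channel, because it is optimal to distribute entanglement before the transmission starts \cite{Bow04,CMW16}. Since classical feedback is free, the receiver can also send all of his classical data at once.

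Nevertheless, both answers are negative. To our knowledge, no separation in \eqref{eq:chain} beyond the first was known. The general converse bounds for classical feedback \cite{DQSW19,DKQ23,Wil26a} hold for any number of rounds, and so cannot provide one. Round hierarchies are known in communication complexity \cite{NW93,KNTZ07} and for local transformations of a given state \cite{CH17}. A converse for $C_r$ has different difficulties: the sender chooses the channel inputs, she can entangle them over arbitrarily many uses and with the receiver's memory, and the length of the feedback is not limited.

\section{Summary of Results}

For all integers $K\geq2$ and $\kappa\geq\kappa_0$, where $\kappa_0$ is an absolute constant, we construct a finite-dimensional channel $\mathcal N_{K,\kappa}$ such that
\begin{equation}\label{eq:main}
\frac{K^r}{4\kappa}\;\leq\; C_r(\mathcal N_{K,\kappa})\;\leq\;\frac{8\,(210K)^r}{\kappa}.
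\end{equation}
The upper bound holds for all $r\geq0$ and is an exponential strong converse (Theorem~\ref{thm:converse}). The lower bound holds for all $r\geq1$ with $K^{r-1}\leq\kappa^2$ (Theorem~\ref{thm:direct}). Given $r$ and $\varepsilon$, a suitable choice of $K$ and $\kappa$ yields
\begin{equation}
C_r\leq\varepsilon,\qquad C_{r+1}\geq1/\varepsilon,
\end{equation}
and likewise for the quantum capacity (Corollary~\ref{cor:main}).

The argument runs as follows.
\begin{enumerate}
\item Each use of the channel can supply about $K\kappa$ ebits. To extract them, the sender must learn the label of a random unitary. The receiver holds this label in one of $2^\kappa$ bases, and he needs a $\kappa$-bit key from the sender to read it. The ebits from one use allow her to send $K$ further keys. Each round therefore multiplies the available entanglement by $K$.
\item For the converse, we follow \cite{CMW16,DW18} in comparing the protocol with a process that is independent of the message. As long as the sender knows little about the labels, the receiver's data qubits are almost maximally mixed in operator norm. We prove this as a bound on a high moment.
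\item An uncertainty relation and H\"older's inequality show that, in the reference process, a moment of order about $1/K$ survives any measurement by the receiver. It follows that the logarithm of the likelihood ratio between the two processes grows by at most a factor $O(K)$ per round.
\end{enumerate}
The construction combines the retroactive correction of \cite{BDSS06,SS09} with the locking of classical information \cite{DHLST04,HLSW04,FHS13}. The new ingredients are the amplification cycle and a converse that counts rounds.

Appendix~\ref{app:bases} proves the uncertainty relation. Appendix~\ref{app:small} gives one channel on three qubits with $C_r<\CFB=2$ for every $r$.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, and logarithms are in base two. We write $\pi$ for a maximally mixed state and $\Vert\cdot\Vert_\infty$ for the operator norm. For a random variable $Y$, we write $\Vert Y\Vert_p=(\E|Y|^p)^{1/p}$.

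\subsection{Pauli-mixing unitaries and an uncertainty relation}

Up to phases, the Pauli operators on $h$ qubits can be identified with $\mathbb F_{2^h}^2$, in such a way that their commutation form is the field trace of the determinant. The group $\mathcal X_h=\mathrm{SL}_2(\mathbb F_{2^h})$ preserves this form and acts transitively on nonzero vectors. For each $x\in\mathcal X_h$, fix a Clifford unitary $U_x$ that implements it \cite{Cha05,CLLW16}. Then $|\mathcal X_h|=2^{3h}-2^h$. For each Hermitian Pauli operator $P\neq I$ and uniform $x$, the operator $U_x^\dagger PU_x$ is, up to sign, uniform over the $4^h-1$ nonidentity Pauli operators.

Let $\omega$ be any state of $t$ registers of $h$ qubits each. If $P_1,\dots,P_t\neq I$ and $x_1,\dots,x_t$ are independent and uniform, then
\begin{equation}\label{eq:pauli}
\E\Big(\Tr\Big[\omega\bigotimes_{i=1}^t U_{x_i}^\dagger P_iU_{x_i}\Big]\Big)^2
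\leq\frac{2^{ht}\Tr\omega^2}{(4^h-1)^t}\leq(2^h-1)^{-t},
\end{equation}
because the squares of all Pauli expectations of $\omega$ sum to $2^{ht}\Tr\omega^2$.

We also need the following form of the uncertainty relations for random bases in \cite{HLSW04,FHS13}.

\begin{lemma}\label{lem:bases}
There is an absolute constant $C_*$ with the following property. For all integers $J\geq1$ and $D\geq J^2$, there are $J$ orthonormal bases $\{\ket{\phi_{j,x}}\}_{x}$ of $\mathbb C^D$ such that, for every state $\xi$ and every $\beta>0$,
\begin{equation}\label{eq:bases}
\frac1J\sum_{j,x}D^{\beta}\bra{\phi_{j,x}}\xi\ket{\phi_{j,x}}^{1+\beta}
\leq J^{2\beta}+\frac{C_*D^\beta}{J}.
\end{equation}
\end{lemma}

Fix $\kappa_0\geq2$ such that
\begin{equation}\label{eq:kappa0}
2^{1/(2\kappa)}+C_*2^{-\kappa/2}\leq2^{1/\kappa}\qquad\text{for all }\kappa\geq\kappa_0.
\end{equation}

\subsection{Protocols with $r$ rounds of classical feedback}\label{sec:protocol}

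We use the model of \cite{BN05,DW18}, with a limit on the number of feedback messages. An \emph{$r$-round protocol} divides $n$ channel uses into consecutive blocks of lengths $n_1,\dots,n_{r+1}\geq0$. Put $N_k=n_1+\dots+n_k$. The sender, Alice, has a uniform message $m\in\mathcal M$, and the rate is $R=\frac1n\log|\mathcal M|$. She and the receiver, Bob, have quantum memories of any size and start without entanglement. Shared randomness can be fixed at its best value, so we omit it.

Before block $k$, Alice applies a channel that depends on $m$ and on the earlier feedback $f_{<k}=(f_1,\dots,f_{k-1})$. It produces her new memory and the $n_k$ inputs of the block. After the block, Bob applies an instrument to his memory and the new outputs, and obtains an outcome $f_k$ from an arbitrary finite set. For $k\leq r$ he sends $f_k$ to Alice. The last outcome $f_{r+1}$ is his guess for $m$.

The capacity $C_r$ is the supremum of the rates at which the success probability $p_{\mathrm{succ}}$ can tend to one, with $r$ fixed and $n\to\infty$. For $\CFB$, the number of rounds is unrestricted. Running copies of a protocol in parallel, with an outer classical code, adds no rounds. Together with Fano's inequality, this gives $\CFB=\sup_rC_r$. The quantum capacity $Q_r$ is defined in the same way, with a quantum message and entanglement fidelity tending to one. Sending basis states shows that $Q_r\leq C_r$.

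We describe a protocol by fixing its transcript, as is also done in \cite{Wil26b}. Let $\omega^{m,f_{<k}}$ be the joint state of the first $N_k$ inputs obtained by running Alice's encoders on the prescribed values $m,f_{<k}$, without conditioning on their occurrence. Its marginal on the first $N_{k-1}$ inputs is $\omega^{m,f_{<k-1}}$. Composing Bob's instruments gives positive operators $G^{f_{\leq k}}$ on the first $N_k$ outputs. They do not depend on $m$, and
\begin{equation}\label{eq:causal}
\sum_{f_k}G^{f_{\leq k}}=G^{f_{<k}}\otimes I.
\end{equation}
For a fixed transcript, maps on different systems commute. Hence
\begin{equation}\label{eq:normal}
\Pr(f_{\leq k}\mid m)=\Tr\big[G^{f_{\leq k}}\,\mathcal N^{\otimes N_k}(\omega^{m,f_{<k}})\big].
\end{equation}
If $\mathcal N$ is a sum of completely positive maps indexed by internal classical variables, then inserting these maps in \eqref{eq:normal} gives the joint law of those variables and the feedback.

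\subsection{The channel}\label{sec:channel}

Given integers $K\geq2$ and $\kappa\geq\kappa_0$, set
\begin{equation}\label{eq:params}
\delta=\frac1\kappa,\qquad b=(K+2)\kappa,\qquad p=6b\kappa,\qquad a=3bp,\qquad
J=2^\kappa,\qquad D=|\mathcal X_a|.
\end{equation}
Fix $J$ bases of $\mathbb C^D$ as in Lemma~\ref{lem:bases}, indexed by $j\in\{0,1\}^\kappa$, with vectors indexed by $x\in\mathcal X_a$. The channel $\mathcal N_{K,\kappa}$ has a \emph{signal} input of $b$ qubits, a \emph{key} input of $2\kappa$ qubits, and a \emph{data} input of $a$ qubits. It acts as follows, making all random choices independently.
\begin{enumerate}
\item It draws $w\in\mathcal X_b$ uniformly, applies $U_w$ to the signal input, and measures the first $b-\kappa$ qubits in the computational basis, with outcome $z$. It outputs $w$ and $z$.
\item It draws $v\in\mathcal X_{2\kappa}$ uniformly, applies $U_v$ to the key input, and measures the first $\kappa$ qubits. The outcome $j$ is the \emph{key}. It outputs $v$.
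\item It draws and outputs a bit $\lambda$ with $\Pr(\lambda=1)=\delta^2$. If $\lambda=1$, it also outputs $j$, and we say that the key \emph{leaks}.
\item It draws $x\in\mathcal X_a$ uniformly, applies $U_x$ to the data input, and outputs the first $b$ qubits. We denote this map from $a$ qubits to $b$ qubits by $\mathcal S_x$.
\item It outputs the \emph{lock} $\phi_{j,x}=\ket{\phi_{j,x}}\bra{\phi_{j,x}}$.
\end{enumerate}
Everything else is discarded. We call $c=(w,z,v,j)$ the \emph{record} of the use. Since $b\geq4\kappa$, the set $\mathcal C$ of records satisfies
\begin{equation}\label{eq:records}
|\mathcal C|\leq2^{4b+6\kappa}\leq2^{6b}=2^{\delta p}.
\end{equation}
Bob's classical output $y$ is a function of $(c,\lambda)$. For several uses, the same letters denote strings, and $\mathcal S_x$ and $\phi_{j,x}$ denote tensor products.

\section{Strong converse}

We need three lemmas, which concern the records, the data, and the locks. Each allows arbitrary entanglement across uses. We use the inequality $1+2^{-\kappa}\leq2^\delta$ without further comment.

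\begin{lemma}\label{lem:record}
Let $q$ be the distribution of the records of $N$ uses, for any joint input state. Then
\begin{equation}
|\mathcal C|^N\sum_cq(c)^2\leq2^{2\delta N}.
\end{equation}
\end{lemma}

\begin{proof}
Each of the $2N$ measurements applies a random $U_w$ to $h$ qubits and measures $h-\kappa$ of them, where $h\in\{b,2\kappa\}$. Let $q_w$ be the outcome distribution of one such measurement on a state $\rho$. By Parseval's identity and \eqref{eq:pauli},
\begin{equation}
\E_w\,2^{h-\kappa}\sum_zq_w(z)^2=\sum_P\E_w\big(\Tr[\rho\,U_w^\dagger PU_w]\big)^2
\leq1+\frac{2^{h-\kappa}-1}{2^h-1}\leq1+2^{-\kappa},
\end{equation}
where $P$ ranges over the diagonal Pauli operators on the measured qubits. Now perform the measurements one after another. The bound applies to each of them conditioned on the earlier results, so the $2N$ factors multiply.
\end{proof}

\begin{lemma}\label{lem:data}
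Let $\omega$ be any state of $N$ data inputs, and let $x\in\mathcal X_a^N$ be uniform. Then $Y=2^{bN}\Vert\mathcal S_x(\omega)\Vert_\infty$ satisfies
\begin{equation}
\Vert Y\Vert_p\leq2^{\delta N}.
\end{equation}
\end{lemma}

\begin{proof}
Expand $\mathcal S_x(\omega)=2^{-bN}\sum_Pg_PP$ in Pauli operators, so that $Y\leq\sum_P|g_P|$ and $|g_P|\leq1$. If $P$ acts nontrivially on exactly $t$ of the $N$ outputs, then \eqref{eq:pauli} gives
\begin{equation}
\E|g_P|^p\leq\E g_P^2\leq(2^a-1)^{-t}.
\end{equation}
Since $(2^a-1)^{1/p}\geq2^{3b-1}$, Minkowski's inequality yields
\begin{equation}
\Vert Y\Vert_p\leq\big(1+4^b(2^a-1)^{-1/p}\big)^N\leq(1+2^{1-b})^N\leq2^{\delta N}.
\end{equation}
\end{proof}

\begin{lemma}\label{lem:lock}
Let $\xi$ be any state of $N$ locks, and put $\beta=\kappa/(6a)$. Fix the keys at $\ell$ of the positions. Let the other keys and $x\in\mathcal X_a^N$ be independent and uniform. Then $W=D^N\Tr[\xi\phi_{j,x}]$ satisfies
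\begin{equation}
\E\,W^{1+\beta}\leq2^{\delta N+\kappa\ell/2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:params}, we have $D^\beta\leq2^{\kappa/2}$ and $J^{2\beta}=2^{\kappa/(54b^2)}\leq2^{1/(2\kappa)}$. Let $\zeta\geq0$ be an operator on one lock. Lemma~\ref{lem:bases} and \eqref{eq:kappa0} give
\begin{equation}
\E_j\sum_xD^\beta\big(\Tr[\zeta\phi_{j,x}]\big)^{1+\beta}\leq2^\delta(\Tr\zeta)^{1+\beta}.
\end{equation}
For a fixed key, the same sum is at most $D^\beta(\Tr\zeta)^{1+\beta}\leq2^{\kappa/2}(\Tr\zeta)^{1+\beta}$. Now write
\begin{equation}
\E\,W^{1+\beta}=\E_j\sum_xD^{N\beta}\big(\Tr[\xi\phi_{j,x}]\big)^{1+\beta}.
\end{equation}
Apply the appropriate bound to the last lock, taking $\zeta$ to be the partial expectation of $\xi$ in the chosen basis vectors of the other locks. This leaves the same expression for the marginal of $\xi$ on $N-1$ locks, and induction finishes the proof.
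\end{proof}

\begin{theorem}\label{thm:converse}
Let $K\geq2$, $\kappa\geq\kappa_0$, and $r\geq0$ be integers, and put $R_r=8(210K)^r/\kappa$. Every $r$-round protocol of rate $R$ for $n$ uses of $\mathcal N_{K,\kappa}$ satisfies
\begin{equation}\label{eq:converse}
p_{\mathrm{succ}}\leq2^{-n(R-R_r)/2}+(r+2)\,e^{-n/(3\kappa^2)}.
\end{equation}
In particular, $C_r(\mathcal N_{K,\kappa})\leq R_r$.
\end{theorem}

\begin{proof}
Fix a message $m$. The \emph{history} $H_k$ consists of the variables $(c,\lambda,x)$ of the first $N_k$ uses, together with $f_{\leq k}$.

\medskip\noindent\emph{The two processes.}
Let $q_m(c\mid f_{<k})$ be the distribution of the records when the signal and key inputs of $\omega^{m,f_{<k}}$ are measured. Let $\omega_c^{m,f_{<k}}$ be the normalized conditional state of the data inputs, chosen arbitrarily if $c$ has probability zero. This state does not depend on $x$. Put $G^{y,f}=\bra yG^{f_{\leq k}}\ket y$, which is a positive operator on the locks and data outputs. By \eqref{eq:normal}, the law of the history is
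\begin{equation}\label{eq:P}
\mathsf P_m(H_k)=q_m(c\mid f_{<k})\,\mu(\lambda)\,D^{-N_k}
\Tr\big[G^{y,f}\big(\phi_{j,x}\otimes\mathcal S_x(\omega_c^{m,f_{<k}})\big)\big],
\end{equation}
where $\mu$ is the law of the leak bits. In the reference process, the records are uniform and the data outputs are maximally mixed:
\begin{equation}\label{eq:Q}
\mathsf Q(H_k)=|\mathcal C|^{-N_k}\,\mu(\lambda)\,D^{-N_k}
\Tr\big[G^{y,f}\big(\phi_{j,x}\otimes\pi\big)\big].
\end{equation}
By \eqref{eq:causal}, these are the marginals of a single probability distribution $\mathsf Q$, which does not depend on $m$. Under $\mathsf Q$, the records of block $k+1$ are uniform and independent of $H_k$. Under both $\mathsf P_m$ and $\mathsf Q$, so are the labels $x$ of block $k+1$.

Define
\begin{equation}
L_k=|\mathcal C|^{N_k}q_m(c\mid f_{<k}),\qquad
Y_k=\max\,2^{bN_k}\big\Vert\mathcal S_x(\omega_c^{m,f_{<k}})\big\Vert_\infty,
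\end{equation}
where the maximum is over the records of block $k$ only. Thus $Y_k$ is a function of $f_{<k}$, the records of blocks $1,\dots,k-1$, and the labels of blocks $1,\dots,k$. Since $\mathcal S_x(\omega_c^{m,f_{<k}})\leq Y_k\pi$,
\begin{equation}\label{eq:dom}
\mathsf P_m(H_k)\leq Y_kL_k\,\mathsf Q(H_k).
\end{equation}

We record a moment bound for each factor. When $L_{k-1}>0$, the consistency of Alice's marginals shows that $L_k/L_{k-1}$ is $|\mathcal C|^{n_k}$ times the distribution of the records of block $k$ on a state determined by $H_{k-1}$. When $L_{k-1}=0$, also $L_k=0$. Starting from $L_0=1$ and applying Lemma~\ref{lem:record} to each block, we get
\begin{equation}\label{eq:L}
\E_{\mathsf Q}L_k^2\leq2^{2\delta n}.
\end{equation}
This step is the induction of \cite{DW18}, for R\'enyi order two and a measurement channel.

Next, fix $f_{<k}$ and the records of the first $k-1$ blocks, and let \emph{all} labels be independent and uniform. Bound the maximum in $Y_k^p$ by a sum. Lemma~\ref{lem:data} and \eqref{eq:records} then give
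\begin{equation}\label{eq:Y}
\big(\E_xY_k^p\big)^{1/p}\leq|\mathcal C|^{n_k/p}\,2^{\delta N_k}\leq2^{2\delta n}.
\end{equation}

\medskip\noindent\emph{The effect of feedback.}
Conditioned on the feedback, the labels need not be uniform. We claim that a small moment survives under $\mathsf Q$. For $1\leq k\leq r$, let $F_k$ be the event that at most $2\delta^2n$ keys leak in the first $k$ blocks. With $s=1/(42K)$, the claim is that
\begin{equation}\label{eq:small}
\E_{\mathsf Q}\big[\mathbf 1_{F_k}Y_{k+1}^s\big]\leq2^{3\delta n}.
\end{equation}

Condition on $f_{\leq k}$ and on Bob's classical outputs $y$ in the first $k$ blocks, with values that have positive probability and for which $F_k$ holds. Then $Y_{k+1}$ is a function of the unleaked keys of these blocks and the labels of the first $k+1$ blocks. By \eqref{eq:Q}, the conditional law of these variables has density
\begin{equation}
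W=D^{N_k}\Tr[\xi\phi_{j,x}],\qquad
\xi=\frac{\Tr_{\mathrm{data}}G^{y,f}}{\Tr G^{y,f}},
\end{equation}
with respect to the uniform distribution. Here $W$ involves only the first $k$ blocks, and $\xi$ does not depend on the unleaked keys. Take all norms with respect to the uniform distribution. Lemma~\ref{lem:lock}, with $\ell\leq2\delta^2n$, gives $\Vert W\Vert_{1+\beta}\leq2^{2\delta n}$. The exponent conjugate to $1+\beta$ is
\begin{equation}
1+\frac{6a}{\kappa}\leq\frac{7a}{\kappa}=21(K+2)p\leq\frac ps.
\end{equation}
The bound \eqref{eq:Y} holds for each value of the keys. H\"older's inequality therefore yields
\begin{equation}
\E\big[W\,Y_{k+1}^s\big]\leq\Vert W\Vert_{1+\beta}\,\Vert Y_{k+1}\Vert_p^s
\leq2^{2\delta n+2s\delta n}\leq2^{3\delta n}.
\end{equation}
Averaging over the conditioning proves \eqref{eq:small}.

\medskip\noindent\emph{Induction over rounds.}
Put $\gamma_k=3(210K)^{k-1}$ and $t_k=2^{\gamma_k\delta n}$. The variable $Y_1$ depends only on the labels of the first block, which are uniform under $\mathsf P_m$. By \eqref{eq:Y} and Markov's inequality,
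\begin{equation}\label{eq:first}
\mathsf P_m(Y_1>t_1)\leq2^{-\delta n}.
\end{equation}
For $1\leq k\leq r$, consider the event
\begin{equation}
E_k=F_k\cap\{Y_k\leq t_k\}\cap\{Y_{k+1}>t_{k+1}\}.
\end{equation}
It is determined by $H_k$ and the labels of block $k+1$; this is why the definition of $Y_{k+1}$ includes a maximum. These labels have the same conditional law under both processes, so \eqref{eq:dom} remains valid when they are appended to $H_k$. The Cauchy--Schwarz inequality, \eqref{eq:L}, and \eqref{eq:small} give
\begin{equation}
\mathsf P_m(E_k)\leq t_k\,\E_{\mathsf Q}[L_k\mathbf 1_{E_k}]
\leq t_k\,2^{\delta n}\,\mathsf Q(E_k)^{1/2}
\leq t_k\,2^{\delta n}\big(2^{3\delta n}t_{k+1}^{-s}\big)^{1/2}.
\end{equation}
Since $s\gamma_{k+1}=5\gamma_k$ and $\gamma_k\geq3$, we conclude that
\begin{equation}\label{eq:step}
\mathsf P_m(E_k)\leq2^{(5-3\gamma_k)\delta n/2}\leq2^{-\delta n}.
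\end{equation}
By the Chernoff bound, more than $2\delta^2n$ of the $n$ keys leak with probability at most $e^{-\delta^2n/3}$. Combining this with \eqref{eq:first} and \eqref{eq:step},
\begin{equation}\label{eq:tail}
\mathsf P_m(Y_{r+1}>t_{r+1})\leq e^{-\delta^2n/3}+(r+1)2^{-\delta n}\leq(r+2)\,e^{-\delta^2n/3}.
\end{equation}

\medskip\noindent\emph{Decoding.}
Using \eqref{eq:dom} and \eqref{eq:L} once more,
\begin{equation}
\mathsf P_m(f_{r+1}=m,\ Y_{r+1}\leq t_{r+1})\leq t_{r+1}\,2^{\delta n}\,\mathsf Q(f_{r+1}=m)^{1/2}.
\end{equation}
Because $\mathsf Q$ does not depend on $m$, the average of $\mathsf Q(f_{r+1}=m)^{1/2}$ over messages is at most $|\mathcal M|^{-1/2}=2^{-nR/2}$. Also $(\gamma_{r+1}+1)\delta\leq R_r/2$. Adding \eqref{eq:tail} proves \eqref{eq:converse}.
\end{proof}

The strong converse persists if Bob decides adaptively when to speak, provided he speaks at most $r$ times. There are at most $(n+1)^r$ possible schedules. For each of them, the parties can simulate the adaptive protocol with that schedule fixed, and abort if it would deviate. The bound \eqref{eq:converse} therefore increases by at most a factor $(n+1)^r$.

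\section{Achievability and the hierarchy}

\begin{theorem}\label{thm:direct}
Let $K\geq2$, $\kappa\geq\kappa_0$, and $r\geq1$ be integers with $K^{r-1}\leq\kappa^2$. Then
\begin{equation}
C_r(\mathcal N_{K,\kappa})\geq\frac{K^r}{4\kappa},\qquad
Q_r(\mathcal N_{K,\kappa})\geq\frac{K^r}{12\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
A \emph{pair} will mean $b$ ebits shared by Alice and Bob. We use two subroutines. Both rest on the identity $(U\otimes\overline U)\ket\Phi=\ket\Phi$ for the standard maximally entangled state.

\medskip\noindent\emph{Opening a position.}
Suppose that Alice feeds halves of maximally entangled states into the key and data inputs of one use, and keeps the other halves. Once she knows $v$, she learns $j$ by applying $\overline{U_v}$ to her half of the key state and measuring its first $\kappa$ qubits. Once Bob knows $j$, he learns $x$ by measuring the lock in basis $j$. Once Alice knows $x$, she applies $\overline{U_x}$ to her half of the data state. Its first $b$ qubits then form a pair with Bob's data output.

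\medskip\noindent\emph{Spending a pair.}
Alice applies a Pauli operator $P$ to her half of a pair and feeds it into the signal input. Bob receives $(w,z)$, applies $\overline{U_w}$ to his half, and measures its first $b-\kappa$ qubits, with outcome $z'$. Then $z\oplus z'$ is the bit-flip part of $U_wPU_w^\dagger$ on these qubits. It is determined by $P$ and $w$, and for each $w$ it is uniform when $P$ is uniform. The resulting classical memoryless channel has capacity $b-\kappa=(K+1)\kappa$. By Shannon's coding theorem, $u$ pairs and $u$ uses convey $uK\kappa$ bits, with maximal error probability tending to zero as $u\to\infty$.

\medskip\noindent\emph{The protocol.}
Let $N$ be large, and put
\begin{equation}
u_k=K^{k-1}\Big\lfloor\frac{N}{2\kappa^2}\Big\rfloor,\qquad\text{so that}\qquad
\sum_{k=1}^ru_k\leq2u_r\leq N.
\end{equation}
Block $1$ consists of $N$ uses, prepared as in the first subroutine. With probability tending to one, at least $u_1$ keys leak. In round $1$, Bob returns all the values $v$, together with the positions and labels of $u_1$ uses whose keys leaked. Alice now knows all $N$ keys, and the parties have $u_1$ pairs.

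Suppose that they have $u_k$ pairs after round $k<r$. Block $k+1$ consists of $u_k$ uses. Alice spends the pairs to send the keys of the first $Ku_k=u_{k+1}$ positions of block $1$ that are still unopened. In round $k+1$, Bob returns the labels of these positions, which yields $u_{k+1}$ pairs.

Block $r+1$ consists of $u_r$ uses, in which Alice sends $u_rK\kappa$ message bits. The protocol takes at most $2N$ uses and its error probability tends to zero. Its asymptotic rate is at least $K^r/(4\kappa)$.

For quantum communication, Alice instead spends two thirds of the last $u_r$ pairs to send $\frac23u_rK\kappa$ bits, up to rounding. The remaining pairs contain at least $\frac13u_rK\kappa$ ebits, so she can teleport that many qubits.
\end{proof}

\begin{corollary}[Round hierarchy]\label{cor:main}
For every integer $r\geq0$ and every $\varepsilon>0$, there is a finite-dimensional channel $\mathcal N$ such that
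\begin{equation}
Q_r(\mathcal N)\leq C_r(\mathcal N)\leq\varepsilon
\qquad\text{and}\qquad
C_{r+1}(\mathcal N)\geq Q_{r+1}(\mathcal N)\geq1/\varepsilon.
\end{equation}
At every fixed classical rate above $\varepsilon$, the success probability of $r$-round protocols for $\mathcal N$ decays exponentially in the number of uses.
\end{corollary}

\begin{proof}
Take $K=t^2$ and $\kappa=t^{2r+1}$ for a large integer $t$. Theorem~\ref{thm:converse} applies with $R_r=8\cdot210^r/t$. Since $K^r\leq\kappa^2$, Theorem~\ref{thm:direct} gives $Q_{r+1}\geq t/12$.
\end{proof}

The bounds also relate the number of rounds to the size of the channel. Take $K=2$, and let $\kappa\geq\kappa_0$ be a power of two. The input and output then have $O(\kappa^3)$ qubits. By \eqref{eq:main},
\begin{equation}
C_r\leq\frac{8}{\sqrt\kappa}\quad\text{for }r\leq\frac{\log\kappa}{18},
\qquad\qquad
C_r\geq\frac\kappa2\quad\text{for }r\geq2\log\kappa+1.
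\end{equation}

\section{Conclusion}

Classical and entanglement-breaking channels attain their feedback-assisted capacity with no feedback, and quantum feedback is never needed more than once. Classical feedback over a general quantum channel is different: no fixed number of rounds guarantees any fixed fraction of the capacity. In our construction, Bob cannot say everything at once because he must first learn which measurement to make, and Alice can tell him only through the channel. Thus there can be no general reduction of feedback protocols to a bounded number of rounds, even at the cost of a constant factor in the rate.

Several questions remain. The channel in Corollary~\ref{cor:main} depends on $r$ and $\varepsilon$, and its bases come from a probabilistic argument. We do not know how slowly $C_r$ can approach $\CFB$ in a fixed dimension. For the channel of Appendix~\ref{app:small}, our bounds place the gap between $2\cdot8^{-(r+1)}$ and $1/(r+1)$.

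The strong converse for unassisted classical communication is now known for all finite-dimensional channels \cite{CT26}. Theorem~\ref{thm:converse} gives a strong converse at the rate $R_r$, and it does not decide whether $C_r$ or $\CFB$ is always a strong converse rate. Our results also do not settle the question in \cite{DW18} of whether feedback can increase the classical capacity of a Hadamard channel.

\appendix

\section{Proof of the uncertainty relation}\label{app:bases}

We prove Lemma~\ref{lem:bases} by the concentration and net argument used in \cite{HLSW04,FHS13}. For $\psi\in\mathbb C^D$, let
\begin{equation}
\nu(\psi)=\max_{|T|\leq D/J^2}\Big(\sum_{x\in T}|\psi_x|^2\Big)^{1/2}.
\end{equation}
This is a norm, and it is bounded by the Euclidean norm. For a uniformly random unit vector, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\,\nu(\psi)^4\leq\frac D{J^2}\,\E\sum_x|\psi_x|^4=\frac D{J^2}\cdot\frac2{D+1},
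\end{equation}
so $\E\,\nu\leq2/\sqrt J$. Put $\eta=\max\{\nu-\E\,\nu,0\}$. L\'evy's lemma for $1$-Lipschitz functions on the sphere \cite{Led01} gives $\Pr(\eta>t)\leq2e^{-c_1Dt^2}$, with an absolute constant $c_1>0$. Integrating, $\E\,e^{c_1D\eta^2/2}\leq3$.

Let $V_1,\dots,V_J$ be independent Haar-random unitaries. For a fixed unit vector $\psi$, let $\eta_j$ be the value of $\eta$ at $V_j\psi$. These variables are independent, so
\begin{equation}
\Pr\Big(\sum_j\eta_j^2>c_2\Big)\leq3^Je^{-c_1c_2D/2}.
\end{equation}
The unit sphere has a $\frac12$-net with at most $5^{2D}$ points, and $J\leq D$. For a large enough absolute constant $c_2$, a union bound gives unitaries such that
\begin{equation}
\Big(\sum_j\nu(V_j\psi)^2\Big)^{1/2}\leq2+\sqrt{c_2}
\end{equation}
at every point of the net. The left side is a norm in $\psi$, so its maximum on the sphere is at most twice its maximum on the net. Hence $\sum_j\nu(V_j\psi)^2\leq C_*:=4(2+\sqrt{c_2})^2$ for all unit vectors $\psi$.

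Take $\ket{\phi_{j,x}}=V_j^\dagger\ket x$. The left side of \eqref{eq:bases} is convex in $\xi$, so we may assume that $\xi=\ket\psi\bra\psi$. Write $q_j(x)=|\langle\phi_{j,x}|\psi\rangle|^2$. The terms with $q_j(x)\leq J^2/D$ contribute at most $J^{2\beta}$. For each $j$, at most $D/J^2$ terms remain, and their probabilities sum to at most $\nu(V_j\psi)^2$. Together they contribute at most $C_*D^\beta/J$. \qed

\section{A three-qubit channel that needs unboundedly many rounds}\label{app:small}

Let $\mathcal T$ be the following channel on three qubits. It draws $x\in\mathcal X_2$ uniformly, applies $U_x$ to the first two qubits, and discards the second. It outputs $x$ together with the first and third qubits.

\begin{theorem}\label{thm:small}
We have $\CFB(\mathcal T)=2$, and every feedback protocol of rate $R$ for $n$ uses of $\mathcal T$ has $p_{\mathrm{succ}}\leq2^{-n(R-2)}$. For every $r\geq0$,
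\begin{equation}\label{eq:smallthm}
2-\frac1{r+1}\leq C_r(\mathcal T)\leq2-\frac2{8^{r+1}}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, use $r+1$ blocks of equal length. In every use, Alice sends halves of two Bell states through the first two inputs. After Bob returns $x$, she applies $\overline{U_x}$ to her halves, and they share one ebit. The third qubit carries one bit in the first block. In each later block it carries two bits, by superdense coding with the ebits from the preceding block. The rate is $2-1/(r+1)$.

For each string $x$, the state of the $2n$ output qubits in \eqref{eq:normal} is at most $I=2^{2n}\pi$. The success probability is therefore at most $2^{2n}$ times its value for a process independent of the message, that is, at most $2^{2n}/|\mathcal M|$. This is the strong converse form of the entropy bound of \cite{DQSW19} for this channel; compare \cite{Wil26b}. With the lower bound, it shows that $\CFB(\mathcal T)=2$.

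For the upper bound in \eqref{eq:smallthm}, we refine the entropy accounting of \cite{DQSW19}. We may assume that Bob starts in a pure state and keeps the environment of each instrument, so that each outcome has one Kraus operator. Let $B_k'$ be his quantum memory after the $k$th instrument, and let $T_k$ be a classical copy of all labels and outcomes up to that point. Let $B_k$ be the $2n_k$ output qubits of block $k$, let $X_k$ be its labels, and let $M$ be the message. Define
\begin{equation}
e_k=H(B_k'|MT_k),\qquad h_k=H(B_{k-1}'B_k|MT_{k-1}X_k),\qquad I_k=I(M;B_k'T_k),
\end{equation}
with $e_0=I_0=0$. We claim that
\begin{equation}\label{eq:four}
e_k\leq h_k,\qquad e_{k-1}\leq h_k+2n_k,\qquad
I_k-I_{k-1}\leq2n_k-h_k+e_{k-1},\qquad h_k\geq\tfrac27n_k.
\end{equation}

The first inequality follows from concavity of entropy. Indeed, for Kraus operators $A_f$, the operator $A_f\rho A_f^\dagger$ has the same nonzero spectrum as $\rho^{1/2}A_f^\dagger A_f\rho^{1/2}$, and the latter operators sum to $\rho$. Since $X_k$ is independent of $MB_{k-1}'T_{k-1}$,
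\begin{equation}
h_k-e_{k-1}=H(B_k|B_{k-1}'MT_{k-1}X_k)\geq-2n_k,
\end{equation}
which is the second inequality. The third follows from data processing and the chain rule:
\begin{equation}
I_k-I_{k-1}\leq I(M;B_k|B_{k-1}'T_{k-1}X_k)\leq2n_k-(h_k-e_{k-1}).
\end{equation}

For the fourth, we bound the purity as in \cite{SS09}. Let $F$ swap two copies of the first two qubits, and let $F_1$ swap only the copies of the first qubit. Expanding both in Pauli operators gives
\begin{equation}
\E_x\,(U_x^\dagger)^{\otimes2}F_1U_x^{\otimes2}
=\tfrac12\big(I+\tfrac3{15}(4F-I)\big)=\tfrac25(I+F),
\end{equation}
which has norm $4/5$. The swaps of Bob's memory and of the noiseless qubits have norm one. For any joint state of the inputs and his memory, the average purity of $B_{k-1}'B_k$ is thus at most $(4/5)^{n_k}$. Since $H(\rho)\geq-\log\Tr\rho^2$, Jensen's inequality gives $h_k\geq n_k\log\frac54\geq\frac27n_k$.

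Summing the third inequality in \eqref{eq:four} over $k$ yields
\begin{equation}
I_{r+1}\leq2n-\Delta,\qquad\text{where}\qquad\Delta=h_{r+1}+\sum_{k=1}^r(h_k-e_k).
\end{equation}
Put $\Delta_k=\Delta+2\sum_{l>k}n_l$. By the second inequality,
\begin{equation}
h_k\leq(h_k-e_k)+2n_{k+1}+h_{k+1}\qquad(1\leq k\leq r).
\end{equation}
Iterating this and using the first inequality, we get $h_k\leq\Delta_k$ for $1\leq k\leq r+1$. The fourth inequality then gives $\Delta_{k-1}=\Delta_k+2n_k\leq8\Delta_k$. Hence $2n\leq\Delta_0\leq8^{r+1}\Delta$, and Fano's inequality completes the proof.
\end{proof}

\end{document}
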